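# Sharp Mixing Times for Independence Samplers with Approximate Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independence Metropolis–Hastings (IMH) samplers for Bayesian inverse problems in which the proposal is built from a cheap approximation of the forward operator. Chen and Biros (2026a) stated a mixing time bound for such samplers when the posterior is $m$-strongly log-concave, the proposal is a warm start, and the log-weight is $\lambda\sqrt m$-Lipschitz on a large ball, with $\lambda\le(\log 2)/32$. We remove the warm start and the restriction on $\lambda$. When the Lipschitz bound is global, we find one instance that is the slowest at every number of steps. Its $\epsilon$-mixing time is at most $\frac{z}{e\lambda}e^{\lambda^2/2+\lambda z}$, where $z=\sqrt{2\log(1/\epsilon)}$, and is asymptotic to this value as $\epsilon\to0$. A local version improves the earlier bound more than fortyfold for $10^{-460}\le\epsilon\le1/2$, and a counterexample shows that the earlier bound fails as $\epsilon\to0$. For the Latent-IMH sampler we remove log-concavity as well. We determine, up to absolute constants, its data-averaged error in the worst case over all likelihoods. This gives bounds that are free of the dimension and the noise level and that cover multimodal priors and nonlinear operators.

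## 1 INTRODUCTION

Consider an unknown $x\in\mathbb R^d$ with prior $p(x)$, observed through

$$u=Fx,\qquad y=Ou+\eta. \tag{1}$$

Here $u$ is a latent variable, $O$ is an observation operator, and $\eta$ is noise with density $q$. The forward operator $F$ is expensive, but a cheap approximation $\widetilde F$ is available. Chen and Biros (2026a) use $\widetilde F$ to build two IMH proposals for the posterior $\pi(x|y)$. Approx-IMH puts $\widetilde F$ in the likelihood. Latent-IMH uses it to approximate the prior of $u$, and maps samples of $u$ back with the exact $F^{-1}$.

Their main theorem (Theorem 4.3 there) builds on Grenioux et al. (2023). It assumes that $\pi$ is $m$-strongly log-concave, that the proposal $g$ satisfies $g\le\beta\pi$, and that $\log(\pi/g)$ is $C$-Lipschitz on a ball of radius at least $2\sqrt{d/m}$, with $C\le(\log2)\sqrt m/32$. It asserts that

$$\tau_{mix}(\epsilon)\le128\log\Big(\frac{2\beta}{\epsilon}\Big)\max\Big(1,\frac{128^2C^2}{(\log2)^2m}\Big). \tag{2}$$

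Chen and Biros (2026b) apply the same bound to a third proposal, Proximal-IMH. The hypotheses exclude multimodal posteriors. In the diagonal Gaussian model with unobserved coordinates, they force the relative error of $\widetilde F$ to be $O(d^{-1/2})$.

Related work on IMH starts with bounded weights $\pi/g$, for which convergence is geometric (Mengersen and Tweedie, 1996). Unbounded weights have been treated by coupling (Roberts and Rosenthal, 2011; Deligiannidis et al., 2024), weak Poincaré inequalities (Andrieu et al., 2022), and isoperimetry combined with Rényi divergence bounds (Liu and Chewi, 2026). Daeijavad and Asoodeh (2026) bound the error from a warm start by the tail of the weight. Combined with Gaussian concentration, such tail bounds give the correct exponential order in our setting, but not the worst case itself. Brown (2026) and Kurennoy et al. (2026) find limit profiles on the scale of the logarithm of the number of steps when the fluctuations of the log-weight diverge. Our comparison results hold at each finite number of steps.

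A second line of work compares pairs of distributions. Andrieu and Vihola (2016) use the convex order to compare acceptance rates and asymptotic variances of pseudo-marginal chains. Gopi et al. (2022) show that a strongly log-concave law and a Lipschitz perturbation of it are at least as hard to distinguish as two shifted Gaussians. We use both ideas, and connect them by proving that the finite-time law of IMH preserves the convex order.

**This paper makes three contributions.** ➊ We determine the exact worst case of IMH for strongly log-concave targets and Lipschitz log-weights, for every Lipschitz constant, with or without a warm start (Theorem 3.2). A local version replaces (2) (Theorem 3.3). ➋ We characterize the error of Latent-IMH over all likelihoods by a distance between the exact and approximate priors (Theorem 4.1), and bound this distance by the operator error (Theorem 4.3). Chen and Biros (2026a) left the link between prior error and performance as an open problem. ➌ We prove lower bounds in the diagonal Gaussian model (Theorem 4.5). They separate the two samplers exponentially and show that (2) is false for very small $\epsilon$ (Corollary 4.6).

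## 2 PROBLEM SETTING AND METHODS

### 2.1 Problem setting

We allow $F$ to be any diffeomorphism of $\mathbb R^d$. A *likelihood* $L(y|x)$ is any jointly measurable family of probability densities in $y$ with respect to a $\sigma$-finite measure. In model (1), $L(y|x)=q(y-OFx)$. The exact posterior and the two proposals are

$$\pi(x|y)\propto L(y|x)p(x),\qquad \pi_a(x|y)\propto q(y-O\widetilde Fx)p(x),\qquad \pi_l(x|y)\propto L(y|x)\widehat p(x). \tag{3}$$

Here $\widehat p$ is the density of $F^{-1}(u)$ when $u$ follows an approximate latent prior $\widetilde p$, for example a normalizing flow. We assume that $p$ and $\widehat p$ are positive. If $\widetilde F$ is a diffeomorphism and $\widetilde p$ is the law of $\widetilde F(x)$ under $p$, then

$$\widehat p(x)=p(T(x))\,|\det DT(x)|,\qquad T=\widetilde F^{-1}\circ F. \tag{4}$$

Throughout, $\epsilon\in(0,1)$, and $\xi$ is a standard normal variable with distribution function $\Phi$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

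### 2.2 Independence Metropolis–Hastings

A *pair* $(\pi,g)$ consists of mutually absolutely continuous probability measures. Let $r=dg/d\pi$, and let $w=-\log r$ be the log-weight. From state $x$, the IMH kernel $P$ draws $x'\sim g$ and accepts it with probability $\min\{1,r(x)/r(x')\}$. As in (2), the chain starts from $g$. The error after $N$ proposals and the mixing time are

$$D_N=\|gP^{N-1}-\pi\|_{\rm TV},\qquad \tau_{mix}(\epsilon)=\min\{n\ge0:D_{n+1}\le\epsilon\}. \tag{5}$$

We write $\tau^a_{mix}$ and $\tau^l_{mix}$ when $g=\pi_a$ and $g=\pi_l$.

Let $\psi(t)=\mathbb E_\pi(r-t)_+$ for $t\ge0$, and mark the objects of a second pair by $\circ$. Since $r$ and $r^\circ$ both have mean one, $\psi\le\psi^\circ$ holds exactly when $\mathbb E_\pi f(r)\le\mathbb E_{\pi^\circ}f(r^\circ)$ for all convex $f$ (Shaked and Shanthikumar, 2007, Section 3.A). This is the convex order.

**Proposition 2.1.** *If two pairs, possibly on different spaces, satisfy $\psi\le\psi^\circ$, then $D_N\le D_N^\circ$ for every $N\ge1$. The same holds with total variation replaced by any $f$-divergence.*

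This comparison leads to a two-sided estimate for every IMH chain.

**Proposition 2.2.** *For every pair, every $N\ge1$, and every set $A$ with $g(A)<\pi(A)$,*

$$\tfrac12\,\mathbb E_\pi(1-r)_+^{2N}\le D_N\le\mathbb E_\pi(1-r)_+^N, \tag{6}$$

$$D_N\ge\pi(A)\big(1-g(A)/\pi(A)\big)^N. \tag{7}$$

*Consequently, for every real $v$,*

$$\begin{aligned}\pi(w>v)\le\epsilon/2\ &\Longrightarrow\ \tau_{mix}(\epsilon)\le e^v\log(2/\epsilon),\\ \pi(w\ge v)>2\epsilon\ &\Longrightarrow\ \tau_{mix}(\epsilon)+1\ge e^v/2.\end{aligned} \tag{8}$$

## 3 LOG-CONCAVE POSTERIORS VS. THE GAUSSIAN WORST CASE

In this section $y$ is fixed. The two theorems allow any proposal, so they cover Approx-IMH, Latent-IMH and Proximal-IMH.

**Assumption 3.1.** There are $m,\lambda>0$ and a convex set $\mathsf B\subseteq\mathbb R^d$ with nonempty interior such that, on $\mathsf B$, the function $-\log\pi$ is finite and $m$-strongly convex and $w$ is $\lambda\sqrt m$-Lipschitz.

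For $\beta\in(1,\infty]$, let $c=c(\lambda,\beta)$ be the unique solution of $\mathbb E\min\{\beta,ce^{-\lambda\xi}\}=1$. Define

$$\pi^\circ=\mathcal N(0,I/m),\qquad g^\circ(x)=\min\{\beta,\,ce^{-\lambda\sqrt m\,x_1}\}\,\pi^\circ(x). \tag{9}$$

This pair satisfies $g^\circ\le\beta\pi^\circ$ and Assumption 3.1 with $\mathsf B=\mathbb R^d$. We always have $c\ge e^{-\lambda^2/2}$. The value $\beta=\infty$ means that no warm start is assumed. In that case $c=e^{-\lambda^2/2}$ and $g^\circ$ is a shift of $\pi^\circ$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds with $\pi(\mathsf B)=1$, and that $g\le\beta\pi$ with $\beta\in(1,\infty]$. Then $D_N\le D_N^\circ$ for every $N$, where $D_N^\circ$ is the error of the pair (9). Moreover,*

$$\tau_{mix}(\epsilon)\le\tau^\circ_{mix}(\epsilon)\le\frac{z\,e^{\lambda z}}{e\lambda c},\qquad z=\sqrt{2\log(1/\epsilon)}. \tag{10}$$

*For fixed $\lambda$ and $\beta$, the ratio of $\tau^\circ_{mix}(\epsilon)$ to the upper bound in (10) tends to $1$ as $\epsilon\to0$.*

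Thus $\tau^\circ_{mix}$ is the best possible bound in terms of $\lambda,\beta,\epsilon$, in every dimension. As $\epsilon\to0$, a warm start changes only the constant $c$. We next assume regularity only on a set of high posterior mass.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds with $\pi(\mathsf B)\ge1-\epsilon/2$. Then*

$$\tau_{mix}(\epsilon)\le\frac{z}{e\lambda\,g(\mathsf B)}\exp\Big(\frac{\lambda^2}2+\lambda z\Big),\qquad z=\sqrt{2\log(2/\epsilon)}. \tag{11}$$

The values of $z$ in (10) and (11) differ by $o(1)$ as $\epsilon\to0$. Hence the numerical constant in (11) cannot be lowered either.

**Comparison with (2).** Put

$$a_d(s)=2+2\max\big\{(\log(1/s)/d)^{1/4},\,(\log(1/s)/d)^{1/2}\big\}.$$

For $s<1/2$, an $m$-strongly log-concave law gives mass at least $1-s$ to the ball of radius $a_d(s)\sqrt{d/m}$ around its mode (Dwivedi et al., 2019, Lemma 1). The ball $\mathsf B$ used for (2) contains this ball with $s=\epsilon/(17\beta)$. The hypotheses of (2) therefore imply those of Theorem 3.3, with $g(\mathsf B)\ge16/17$ and any $\lambda\ge(\log2)/32$. For $10^{-460}\le\epsilon\le1/2$ we may take $\lambda=1/z$, which gives

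$$\tau_{mix}(\epsilon)\le\tfrac{17}{16}z^2e^{1/(2z^2)}\le3\log(2/\epsilon).$$

The right side of (2) is never below $128\log(2/\epsilon)$.

Since $\mathsf B$ need not be a ball, we can also remove the factor $\sqrt d$ from the Lipschitz constant.

**Corollary 3.4.** *Let $p=\mathcal N(0,I)$, let $L(y|\cdot)$ be positive and log-concave, and let (4) hold with a matrix $T$ such that $\|T-I\|\le1/4$. Put $S=T^\top T-I$, and let $\mu,\mu_l$ be the means of $\pi,\pi_l$. Then $\tau^l_{mix}$ satisfies (11), with $g(\mathsf B)$ replaced by $1/2$, for every positive*

$$\lambda\ge\max\{\|S\mu\|,\|S\mu_l\|\}+2\|S\|_F+z\|S\|.$$

## 4 APPROX-IMH VS. LATENT-IMH

For Latent-IMH we now drop all assumptions on the likelihood. Let $y$ be drawn from the exact model, so that $x\sim p$ and $y\sim L(\cdot|x)$. Define

$$\overline D_N=\mathbb E_y\big\|\pi_l(\cdot|y)P^{N-1}-\pi(\cdot|y)\big\|_{\rm TV},\qquad \overline\tau^{\,l}_{mix}(\epsilon)=\min\{n\ge0:\overline D_{n+1}\le\epsilon\}.$$

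By Markov's inequality, $\tau^l_{mix}(\epsilon)\le\overline\tau^{\,l}_{mix}(\delta\epsilon)$ with probability at least $1-\delta$ over $y$.

We measure the prior error by

$$\Delta(K)=\inf_{t>0}\int\big[(p-Kt\widehat p)_++(t\widehat p-p)_+\big]\,dx,\qquad K\ge1. \tag{12}$$

A change of variables does not affect $\Delta$, so it can also be computed from the exact and approximate priors of $u$. It is the $L^1$ distance from $p$ to the ball of radius $\log K$ around $\widehat p$ in Hilbert's projective metric. The invariance of that metric under Bayes' rule is a standard tool in filtering (Atar and Zeitouni, 1997). The metric itself is infinite even for two distinct Gaussians, whereas $\Delta(K)\to0$ as $K\to\infty$ for all positive $p,\widehat p$.

**Theorem 4.1.** *For $N\ge2$, let $U_N=N(N-1)\int_0^1t(1-t)^{N-2}\Delta(1/t)\,dt$. For all positive densities $p,\widehat p$,*

$$\tfrac15\,U_{4N}\le\sup_L\overline D_N\le U_N, \tag{13}$$

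*where the supremum is over all likelihoods. Also, for every likelihood, $N\ge1$ and $K\ge1$,*

$$\overline D_N\le\Delta(K)+e^{-N/K},\qquad \overline D_N\le\Big(\frac{2}{N+1}\int\frac{p^2}{\widehat p}\,dx\Big)^{1/2}. \tag{14}$$

The two priors thus determine the worst-case performance, up to a factor 4 in the number of proposals and a factor 5 in the error. We next bound $\Delta$ by the operator error.

**Assumption 4.2.** The prior is $p=e^{-V}$, where $V(x)-\frac M2\|x\|^2$ is concave for some $M>0$. Equation (4) holds with $T(x)=x+E(x)$, where $E$ is $C^1$ and $\sup_x\|DE(x)\|\le\kappa$ for some $\kappa\in(0,1/4]$.

The assumption bounds the curvature of $V$ only from above. It holds for every mixture of the laws $\mathcal N(\mu,I/M)$, however far apart the components are.

**Theorem 4.3.** *Suppose that Assumption 4.2 holds, and put $\ell=\log(5/\epsilon)$. Let $\theta>0$ be such that*

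$$Q(x):=M\|E(x)\|^2+4\|DE(x)\|_F^2\le\theta^2$$

*with probability at least $1-\epsilon/5$ under each of $p$ and $\widehat p$. Then, for every likelihood,*

$$\overline\tau^{\,l}_{mix}(\epsilon)\le\ell\exp\big(\theta^2+2\theta\sqrt{2\ell}+8\kappa\ell\big). \tag{15}$$

**Corollary 4.4.** *Let $p=\int\mathcal N(\mu,I)\,\nu(d\mu)$, and let (4) hold with $T=I+E$ for a matrix $E$ with $\|E\|\le1/4$. Put*

$$\Theta=\|E\|_F+\sup_{\mu\in\operatorname{supp}\nu}\|E\mu\|,\qquad \Lambda=\Theta^2+\Theta\sqrt\ell+\|E\|\,\ell.$$

*Then $\overline\tau^{\,l}_{mix}(\epsilon)\le\ell\,e^{15\Lambda}$ for every likelihood.*

For example, take a standard normal prior and $E=\operatorname{diag}(1/(4i))_{i\le d}$. The bound is uniform in $d$ and in the noise, while the Lipschitz constant in (2) grows at least like $\sqrt d$ if some direction is unobserved.

**Lower bounds in the diagonal case.** Consider (1) with $p=\mathcal N(0,I)$, $q=\mathcal N(0,\sigma^2I)$ and $O=[I_{d_y}\ \ 0]$. Let $F=\operatorname{diag}(s_i)$ and $\widetilde F=\operatorname{diag}(\alpha_is_i)$ with $s_i,\alpha_i>0$, and define $\widehat p$ by (4).

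**Theorem 4.5.** *The following hold in the diagonal model.*

*(i) Fix $\epsilon<1/2$, the data $y$ and the operators. As $\sigma\to0$,*

$$\sigma^2\log\big(1+\tau^a_{mix}(\epsilon)\big)\to\frac12\sum_{i\le d_y}(1-\alpha_i)^2y_i^2,\qquad \tau^l_{mix}(\epsilon)=O(1).$$

*(ii) Let $d>d_y$ and $0<\kappa\le1/4$. Take $\alpha_i=1$ for $i\le d_y$ and $\alpha_i=1/(1+\kappa)$ for $i>d_y$. There are absolute constants $c_0,\epsilon_0>0$ such that, for all $y$, $\sigma$ and $\epsilon\le\epsilon_0$,*

$$\tau^l_{mix}(\epsilon)+1=\overline\tau^{\,l}_{mix}(\epsilon)+1\ge\tfrac12e^{c_0\Lambda},$$

*with $\Lambda$ as in Corollary 4.4.*

Chen and Biros (2026a, Theorem 4.4) compare the samplers through bounds that are polynomial in $d$ and $1/\sigma$. These scalings do not extend beyond their small-error regime. By (i), the true gap is exponential in $1/\sigma^2$. By (ii), each of the three terms of $\Lambda$ is needed.

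**Corollary 4.6.** *For every sufficiently small $\epsilon$, there is a diagonal model with $d=2$ in which both proposals satisfy the hypotheses of Theorem 4.3 of Chen and Biros (2026a), but $\tau^l_{mix}(\epsilon)$ exceeds the bound (2).*

## 5 CONCLUSIONS

For strongly log-concave targets with Lipschitz log-weights, the slowest IMH chain is the one-coordinate example (9). Its mixing time grows like $\sqrt{\log(1/\epsilon)}\,e^{\lambda\sqrt{2\log(1/\epsilon)}}$. For Latent-IMH, the data-averaged error is controlled by the two priors alone. The quality of $\widetilde p$ can therefore be assessed offline, and the resulting guarantee applies to every observation operator and noise model.

**Limitations.** We assume exact draws from the proposal and start the chain from it. The extremal instance is identified for global Lipschitz bounds, while the local bound (11) is shown to be sharp only asymptotically. Theorems 4.1 and 4.3 concern typical data from a correctly specified model. The lower bound in (13) uses a binary observation, so smaller bounds may hold for linear Gaussian observations. Theorem 4.1 covers Laplace priors, but Assumption 4.2 excludes them.

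# APPENDIX

## APPENDIX OUTLINE

- Appendix A recalls the law of the chain and proves Propositions 2.1 and 2.2.
- Appendix B compares log-concave pairs with (9) and proves the results of Section 3.
- Appendix C proves the likelihood-uniform bounds and the lower bounds of Section 4.

## A PROOFS OF SECTION 2

### A.1 Supporting lemma

The density formula below is the proposal-start case of Smith and Tierney (1996); see also the proof of Theorem 6 in Brown (2026). We include a short proof.

**Lemma A.1.** *Let $H_N(t)=N\int_0^t\psi(v)^{N-1}dv$, with $H_1(t)=t$. Then $gP^{N-1}$ has density $H_N(r)$ with respect to $\pi$, and*

$$\mathbb E_\pi\big(H_N(r)-H_N(t)\big)_+=\psi(t)^N,\qquad t\ge0. \tag{16}$$

*Proof.* We have $\psi(t)=\int_t^\infty\pi(r>v)\,dv=1-\mathbb E_\pi\min(r,t)$. Since $H_N$ is nondecreasing, Tonelli's theorem shows that the left side of (16) equals

$$\int_t^\infty N\psi(v)^{N-1}\pi(r>v)\,dv=\psi(t)^N.$$

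The kernel can be written as

$$P(x,dx')=\min\{r(x),r(x')\}\,\pi(dx')+\psi(r(x))\,\delta_x(dx').$$

The density formula is trivial for $N=1$. If it holds for $N$, then $gP^N$ has density $J(r)$, where

$$J(t)=\mathbb E_\pi[\min(t,r)H_N(r)]+\psi(t)H_N(t).$$

This function is locally absolutely continuous and $J(0)=0$. By (16), for almost every $t$,

$$J'(t)=\mathbb E_\pi[H_N(r);\,r>t]-\pi(r>t)H_N(t)+N\psi(t)^N=(N+1)\psi(t)^N.$$

Hence $J=H_{N+1}$. ∎

### A.2 Proof of Proposition 2.1

We claim that, for every $\gamma\ge0$,

$$\mathbb E_\pi(H_N(r)-\gamma)_+\le\mathbb E_{\pi^\circ}(H_N^\circ(r^\circ)-\gamma)_+.$$

The function $H_N$ is continuous and $H_N(0)=0$. If it never takes the value $\gamma$, the left side is zero. Otherwise choose $s$ with $H_N(s)=\gamma$. From $\psi\le\psi^\circ$ we get $H_N^\circ(s)\ge\gamma$. Applying (16) to both pairs gives

$$\mathbb E_\pi(H_N(r)-\gamma)_+=\psi(s)^N\le\psi^\circ(s)^N=\mathbb E_{\pi^\circ}\big(H^\circ_N(r^\circ)-H^\circ_N(s)\big)_+\le\mathbb E_{\pi^\circ}(H^\circ_N(r^\circ)-\gamma)_+.$$

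The case $\gamma=1$ is $D_N\le D_N^\circ$. Both densities have mean one, so the claim orders them in the convex order. This covers all $f$-divergences. ∎

### A.3 Proof of Proposition 2.2

*Upper bound in (6).* Jensen's inequality gives $\psi(t)\ge(1-t)_+$, so $H_N(t)\ge1-(1-t)_+^N$. Thus

$$D_N=\mathbb E_\pi(1-H_N(r))_+\le\mathbb E_\pi(1-r)_+^N.$$

*Inequality (7).* Let $(\pi^\circ,g^\circ)$ be the image of $(\pi,g)$ under $x\mapsto\mathbf 1_A(x)$. Its ratio is $\mathbb E_\pi[r\mid\mathbf 1_A]$. Conditional Jensen gives $\psi^\circ\le\psi$, so $D_N\ge D_N^\circ$ by Proposition 2.1. The smaller value of $r^\circ$ is $t_0=g(A)/\pi(A)$. Hence $\psi^\circ(t)=1-t$ on $[0,t_0]$, and $H_N^\circ(t_0)=1-(1-t_0)^N$. It follows that $D_N^\circ\ge\pi(A)(1-t_0)^N$.

*Lower bound in (6).* Taking $A=\{r\le t\}$ in (7), when this set has positive mass, gives

$$D_N\ge\pi(r\le t)(1-t)^N,\qquad 0<t<1. \tag{17}$$

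Therefore

$$\mathbb E_\pi(1-r)_+^{2N}=\int_0^12N(1-t)^{2N-1}\pi(r\le t)\,dt\le D_N\int_0^12N(1-t)^{N-1}dt=2D_N.$$

*Implications (8).* By (6), $D_N\le\pi(w>v)+\exp(-Ne^{-v})$. Taking $N=\lceil e^v\log(2/\epsilon)\rceil$ proves the first implication. If $1\le N<e^v/2$, then (17) and Bernoulli's inequality give $D_N\ge\pi(w\ge v)/2$. This proves the second. ∎

## B PROOFS OF SECTION 3

### B.1 Supporting lemmas

We use the Gaussian isoperimetric inequality for strongly log-concave laws (Bakry and Ledoux, 1996; see also Caffarelli, 2000). It states that if $\pi\propto e^{-U}\mathbf 1_{\mathsf B}$, with $U$ $m$-strongly convex on the convex set $\mathsf B$, then for every Borel set $A$ and $h>0$,

$$\pi\big(\{x:\operatorname{dist}(x,A)\le h/\sqrt m\}\big)\ge\Phi\big(\Phi^{-1}(\pi(A))+h\big). \tag{18}$$

For $\beta=\infty$, the next lemma is in substance due to Gopi et al. (2022), who also derive it from (18). We use the classical single-crossing criterion for the convex order, which accommodates finite $\beta$.

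**Lemma B.1.** *Under the hypotheses of Theorem 3.2, $\psi\le\psi^\circ$, where $\psi^\circ$ belongs to the pair (9).*

*Proof.* Let $\varphi(a)=\inf\{v:\pi(w\le v)\ge\Phi(a)\}$. Then $\varphi$ is nondecreasing, and $\varphi(\xi)$ has the law of $w$ under $\pi$.

The set $A=\{x\in\mathsf B:w(x)\le\varphi(a)\}$ has mass at least $\Phi(a)$. Every point of $\mathsf B$ within distance $h/\sqrt m$ of $A$ satisfies $w\le\varphi(a)+\lambda h$. By (18),

$$\varphi(a+h)\le\varphi(a)+\lambda h,\qquad h>0.$$

Put $f=e^{-\varphi}$ and $f^\circ(a)=\min\{\beta,ce^{-\lambda a}\}$. Then $f(\xi)$ and $f^\circ(\xi)$ have the laws of $r$ and $r^\circ$, and $f\le\beta$. If $f(a)>f^\circ(a)$, then necessarily $f^\circ(a)=ce^{-\lambda a}$, and for all $h>0$,

$$f(a+h)\ge f(a)e^{-\lambda h}>ce^{-\lambda(a+h)}\ge f^\circ(a+h).$$

Thus $f^\circ-f$ changes sign at most once, from nonnegative to negative. It has mean zero, so

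$$\mathbb E[f(\xi);\,\xi<a]\le\mathbb E[f^\circ(\xi);\,\xi<a]\qquad\text{for all }a\in[-\infty,\infty].$$

Fix $t\ge0$. Since $f$ is continuous and nonincreasing, $\{f>t\}=(-\infty,a)$ for some such $a$. Then

$$\psi(t)=\mathbb E[f(\xi)-t;\,\xi<a]\le\mathbb E[f^\circ(\xi)-t;\,\xi<a]\le\psi^\circ(t).\qquad∎$$

**Lemma B.2.** *Let $b,\lambda,z>0$. If $N\ge ze^{\lambda z}/(e\lambda b)$, then $\mathbb E(1-be^{-\lambda\xi})_+^N\le e^{-z^2/2}$.*

*Proof.* Since $e^v\ge ev$ for all real $v$,

$$Nbe^{-\lambda\xi}\ge\frac z{e\lambda}e^{\lambda(z-\xi)}\ge z(z-\xi).$$

The expectation is therefore at most $\mathbb Ee^{-z(z-\xi)}=e^{-z^2/2}$. ∎

### B.2 Proof of Theorem 3.2

Lemma B.1 and Proposition 2.1 give $D_N\le D_N^\circ$, and hence the first inequality in (10).

Let $N_0=ze^{\lambda z}/(e\lambda c)$. Because $\beta>1$, the variable $(1-r^\circ)_+$ has the law of $(1-ce^{-\lambda\xi})_+$. By (6) and Lemma B.2, $D^\circ_{\lceil N_0\rceil}\le\epsilon$. Thus $\tau^\circ_{mix}(\epsilon)\le\lceil N_0\rceil-1\le N_0$.

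For the asymptotic statement, fix $\delta\in(0,1)$ and let $z\to\infty$. Set

$$t=ce^{1-\lambda z}=\frac{z}{\lambda N_0},$$

which tends to zero. The standard Gaussian tail estimate gives

$$\log\pi^\circ(r^\circ\le t)=\log\mathbb P(\xi\ge z-1/\lambda)=\log\epsilon+z/\lambda-O(\log z).$$

For all $N\le(1-\delta)N_0$ we have $N\log(1-t)\ge-(1-\delta+o(1))z/\lambda$. By (17),

$$\log D^\circ_N\ge\log\epsilon+(\delta-o(1))z/\lambda>\log\epsilon$$

for large $z$. Hence $\tau^\circ_{mix}(\epsilon)+1>(1-\delta)N_0$. Since $N_0\to\infty$ and $\delta$ is arbitrary, the ratio tends to one. ∎

### B.3 Proof of Theorem 3.3

Condition $\pi$ and $g$ on $\mathsf B$, and let $r_{\mathsf B}$ be the ratio of the conditioned pair. Its log-weight differs from $w$ by a constant, so Lemma B.1 applies with $\beta=\infty$. On $\mathsf B$,

$$r=\frac{g(\mathsf B)}{\pi(\mathsf B)}\,r_{\mathsf B}\ge g(\mathsf B)\,r_{\mathsf B}.$$

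The function $t\mapsto(1-g(\mathsf B)t)_+^N$ is convex. By (6) and the convex order,

$$D_N\le\frac\epsilon2+\mathbb E_{\pi(\cdot|\mathsf B)}\big(1-g(\mathsf B)r_{\mathsf B}\big)_+^N\le\frac\epsilon2+\mathbb E\big(1-g(\mathsf B)e^{-\lambda^2/2-\lambda\xi}\big)_+^N.$$

Now apply Lemma B.2 with $b=g(\mathsf B)e^{-\lambda^2/2}$ and $e^{-z^2/2}=\epsilon/2$. ∎

### B.4 Proof of Corollary 3.4

We use two standard facts about an $m$-strongly log-concave law (Bakry et al., 2014). Its covariance is at most $I/m$, and a $1$-Lipschitz function exceeds its mean by $z/\sqrt m$ with probability at most $e^{-z^2/2}$.

The log-weight is $\frac12x^\top Sx$ plus a constant, so it is $\lambda$-Lipschitz on the convex set $\mathsf B=\{x:\|Sx\|\le\lambda\}$. The law $\pi$ is $1$-strongly log-concave. Hence $\mathbb E_\pi\|S(x-\mu)\|\le\|S\|_F$, and concentration gives $\pi(\mathsf B^c)\le e^{-z^2/2}=\epsilon/2$.

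The law $\pi_l$ is $\frac9{16}$-strongly log-concave, so $\mathbb E_{\pi_l}\|S(x-\mu_l)\|^2\le\frac{16}9\|S\|_F^2$. Markov's inequality gives $\pi_l(\mathsf B^c)\le4/9$. Theorem 3.3 now applies with $m=1$. ∎

## C PROOFS OF SECTION 4

### C.1 Supporting lemmas

Write $W=p/\widehat p$ and $r_y=\pi_l(\cdot|y)/\pi(\cdot|y)$.

**Lemma C.1.** *For every likelihood and every $K\ge1$,*

$$\mathbb E_y\,\mathbb E_{\pi(\cdot|y)}(1-Kr_y)_+\le\Delta(K).$$

*Proof.* Let $\rho(y)=\int L(y|x)p(x)\,dx$ and $\widehat\rho(y)=\int L(y|x)\widehat p(x)\,dx$. These densities are finite almost everywhere and vanish on the same set. Fix $y$ where both are finite and positive, and put

$$Z=\rho(y)/\widehat\rho(y)=\mathbb E_{\pi_l}W.$$

Then $r_y=Z/W$, and

$$\rho(y)\,\mathbb E_\pi(1-Kr_y)_+=\widehat\rho(y)\,\mathbb E_{\pi_l}(W-KZ)_+.$$

We claim that, for every $t>0$,

$$\mathbb E_{\pi_l}(W-KZ)_+\le\mathbb E_{\pi_l}\big[(W-Kt)_++(t-W)_+\big]. \tag{19}$$

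This is clear if $Z\ge t$. If $Z<t$, then

$$(W-KZ)_+\le(W-Kt)_++K(t-Z)\mathbf 1\{W>KZ\}.$$

Markov's inequality gives $\pi_l(W>KZ)\le1/K$, and $t-Z\le\mathbb E_{\pi_l}(t-W)_+$. This proves (19).

Multiply (19) by $\widehat\rho(y)$ and integrate over $y$, using $\int\widehat\rho(y)\pi_l(x|y)\,dy=\widehat p(x)$. The right side becomes the integral in (12). Take the infimum over $t$. ∎

The next estimate is standard, and we include a proof for completeness.

**Lemma C.2.** *There are absolute constants $c_1,\ell_0>0$ such that, for all $k\ge1$ and $\ell\ge\ell_0$,*

$$\mathbb P\big(\chi_k^2\ge k+c_1(\sqrt{k\ell}+\ell)\big)\ge e^{-2\ell/3}.$$

*Proof.* Let $\gamma_0=\inf_{k\ge1}\mathbb P(\chi_k^2\ge k+\sqrt k)$. It is positive by the central limit theorem, and $\gamma_0\le\mathbb P(\xi^2\ge2)<1/e$. Put $j=\lfloor\ell/(2\log(1/\gamma_0))\rfloor$. For large $\ell$ we have $c'\ell\le j\le\ell/2$, with an absolute $c'>0$.

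If $j\le k$, divide the $k$ squared normals into $j$ blocks, each of size at least $k/(2j)$. With probability at least $\gamma_0^j\ge e^{-\ell/2}$, every block sum exceeds its mean by at least the square root of the block size. Then

$$\chi_k^2-k\ge\sqrt{jk/2}\ge(\sqrt{jk}+j)/3.$$

If $j>k$, then $k<\ell/2$. For large $\ell$, the first squared normal is at least $\ell$ with probability at least $e^{-2\ell/3}$. On that event, $\chi_k^2-k\ge\ell/2\ge(\sqrt{k\ell}+\ell)/4$. ∎

### C.2 Proof of Theorem 4.1

**Upper bounds.** For $N\ge2$ and $r\ge0$, Taylor's formula at $1$ gives

$$(1-r)_+^N=N(N-1)\int_0^1t(1-t)^{N-2}(1-r/t)_+\,dt.$$

Together with (6) and Lemma C.1, this yields $\overline D_N\le U_N$.

Next,

$$(1-r)_+^N\le e^{-Nr}\le(1-Kr)_++e^{-N/K}.$$

The last step follows from convexity on $[0,1/K]$ and monotonicity beyond it. With (6) and Lemma C.1, this proves the first bound in (14).

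Let $\mathcal I=\int p^2/\widehat p$, which is at least one. Since $(W-a)_+\le W^2/(4a)$ for $a>0$,

$$\Delta(K)\le\inf_{t>0}\Big(\frac{\mathcal I}{4Kt}+t\Big)=\sqrt{\mathcal I/K}.$$

The weight $N(N-1)t(1-t)^{N-2}$ is a probability density with mean $2/(N+1)$. Jensen's inequality gives $U_N\le\sqrt{2\mathcal I/(N+1)}$. This proves the second bound in (14), which is trivial for $N=1$.

**Lower bound.** Fix $K>1$ with $\Delta(K)>0$. The integral in (12) is convex in $t$. Its left and right derivatives are

$$\widehat p(W<t)-K\widehat p(W\ge Kt)\qquad\text{and}\qquad\widehat p(W\le t)-K\widehat p(W>Kt).$$

They tend to $-K$ as $t\to0$ and to $1$ as $t\to\infty$, so a minimizer $t\in(0,\infty)$ exists. At this $t$ the left derivative is nonpositive and the right derivative is nonnegative. Hence the intervals

$$[\widehat p(W<t),\ \widehat p(W\le t)]\qquad\text{and}\qquad[K\widehat p(W>Kt),\ K\widehat p(W\ge Kt)]$$

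intersect. Since $\widehat p$ has no atoms, there are sets $A,A'$ with

$$\{W>Kt\}\subseteq A\subseteq\{W\ge Kt\},\qquad\{W<t\}\subseteq A'\subseteq\{W\le t\},\qquad\widehat p(A')=K\widehat p(A).$$

They are disjoint, and

$$\Delta(K)=p(A)-Kt\widehat p(A)+t\widehat p(A')-p(A')=p(A)-p(A').$$

Take the observation $y=\mathbf 1_{A\cup A'}(x)$. Given $y=1$, the set $A$ has posterior mass greater than $1/2$ and proposal mass $1/(K+1)$. By (7),

$$\overline D_N\ge p(A)\Big(1-\frac2{K+1}\Big)^N\ge\Delta(K)\Big(1-\frac1K\Big)^{2N}.$$

Writing $D^*=\sup_L\overline D_N$, we have shown that $\Delta(1/t)\le D^*(1-t)^{-2N}$ for all $t\in(0,1)$. For $N\ge2$ it follows that

$$U_{4N}\le D^*\,4N(4N-1)\int_0^1t(1-t)^{2N-2}dt=\frac{2(4N-1)}{2N-1}\,D^*\le5D^*.\qquad∎$$

### C.3 Proof of Theorem 4.3

For $|s|\le1/(2\kappa)$, the map $x\mapsto x+sE(x)$ is a $C^1$ diffeomorphism with positive Jacobian determinant. Therefore

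$$p_s(x)=p\big(x+sE(x)\big)\det\big(I+sDE(x)\big)$$

is a probability density, with $p_0=p$ and $p_1=\widehat p$.

Fix $x$ and put $J=DE(x)$. On this range of $s$,

$$-\frac{d^2}{ds^2}\log\det(I+sJ)=\operatorname{Tr}\big[((I+sJ)^{-1}J)^2\big]\le4\|J\|_F^2.$$

By Assumption 4.2, $s\mapsto-V(x+sE(x))+\frac M2\|E(x)\|^2s^2$ is convex. Hence $s\mapsto\log p_s(x)+\frac12Q(x)s^2$ is convex. Outside $(0,1)$ it lies above its secant through $s=0$ and $s=1$. This gives

$$p(x)^{1-s}\,\widehat p(x)^s\le p_s(x)\,e^{s(s-1)Q(x)/2},\qquad s\notin(0,1),\quad|s|\le1/(2\kappa). \tag{20}$$

Let $0<b\le1/(4\kappa)$. Since $\kappa\le1/4$, both $s=-b$ and $s=1+b$ are allowed in (20). Integrating over $\mathsf G=\{Q\le\theta^2\}$ gives

$$\int_{\mathsf G}W^bp\,dx\le e^{b(b+1)\theta^2/2},\qquad\int_{\mathsf G}W^{-b}\,\widehat p\,dx\le e^{b(b+1)\theta^2/2}.$$

Choose

$$b=\min\Big\{\frac{\sqrt{2\ell}}\theta,\frac1{4\kappa}\Big\},\qquad v=\frac{\theta^2}2+\theta\sqrt{2\ell}+4\kappa\ell.$$

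Then $b\theta^2/2\le\theta\sqrt{\ell/2}$ and $\ell/b\le\theta\sqrt{\ell/2}+4\kappa\ell$, so $b(b+1)\theta^2/2-bv\le-\ell$. Markov's inequality on $\mathsf G$, together with the assumed mass of $\mathsf G$, yields

$$p(W>e^v)\le2\epsilon/5,\qquad\widehat p(W<e^{-v})\le2\epsilon/5.$$

Taking $K=e^{2v}$ and $t=e^{-v}\le1$ in (12) gives $\Delta(K)\le4\epsilon/5$. By (14), $\overline D_N\le\epsilon$ for $N=\lceil\ell e^{2v}\rceil$. This proves (15). ∎

### C.4 Proof of Corollary 4.4

We may assume $\kappa:=\|E\|>0$. Up to a constant,

$$V(x)-\tfrac12\|x\|^2=-\log\int e^{\langle x,\mu\rangle-\|\mu\|^2/2}\,\nu(d\mu),$$

which is concave. So Assumption 4.2 holds with $M=1$.

Gaussian concentration, applied conditionally on $\mu$, shows that $\|Ex\|\le\Theta+\kappa\sqrt{2\ell}$ with probability at least $1-\epsilon/5$ under $p$. A sample from $\widehat p$ has the form $T^{-1}x$ with $x\sim p$, and

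$$\|ET^{-1}x\|=\|T^{-1}Ex\|\le\tfrac43\|Ex\|.$$

Since $\sqrt{Q(x)}\le\|Ex\|+2\|E\|_F$, we may take $\theta=\frac{10}3\Theta+2\kappa\sqrt\ell$. Using $\kappa\le1/4$, the exponent in (15) is at most

$$12\Theta^2+13\Theta\sqrt\ell+15\kappa\ell\le15\Lambda.\qquad∎$$

### C.5 Proof of Theorem 4.5

**Part (i).** All three distributions are products of Gaussians. For $i\le d_y$, the exact posterior has mean and variance

$$\mu_i=\frac{s_iy_i}{s_i^2+\sigma^2},\qquad v_i=\frac{\sigma^2}{s_i^2+\sigma^2}.$$

Under $\pi$, write $x_i=\mu_i+\sqrt{v_i}\,\xi_i$. A proposal coordinate $\mathcal N(\mu_i',v_i')$ contributes

$$\frac{(\mu_i-\mu_i'+\sqrt{v_i}\,\xi_i)^2}{2v_i'}-\frac{\xi_i^2}2+\frac12\log\frac{v_i'}{v_i} \tag{21}$$

to the log-weight.

1. *Approx-IMH.* We obtain $\mu_i',v_i'$ by replacing $s_i$ with $\alpha_is_i$. As $\sigma\to0$, we have $\mu_i-\mu_i'\to(1-1/\alpha_i)y_i/s_i$, $\sigma^2/v_i'\to\alpha_i^2s_i^2$ and $v_i'/v_i\to\alpha_i^{-2}$. The unobserved coordinates contribute nothing. Thus $\sigma^2w$ converges in probability to $\Gamma=\frac12\sum_{i\le d_y}(1-\alpha_i)^2y_i^2$. Apply (8) with $v=(\Gamma\pm\delta)/\sigma^2$, and then let $\delta\to0$.

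2. *Latent-IMH.* Here $\mu_i'=s_iy_i/(s_i^2+\sigma^2/\alpha_i^2)$ and $v_i'=\sigma^2/(s_i^2+\sigma^2/\alpha_i^2)$. Hence $v_i'/v_i\to1$ and $(\mu_i-\mu_i')/\sqrt{v_i'}=O(\sigma)$, so (21) tends to zero. The contribution of the unobserved coordinates does not depend on $\sigma$. The law of $w$ therefore converges, and (8) gives $\tau^l_{mix}(\epsilon)=O(1)$.

**Part (ii).** Let $k=d-d_y$. Then $\Lambda=k\kappa^2+\kappa\sqrt{k\ell}+\kappa\ell$. The observed coordinates of $\pi$ and $\pi_l$ agree, so under $\pi$,

$$w=\Big(\kappa+\frac{\kappa^2}2\Big)\chi_k^2-k\log(1+\kappa).$$

This law does not depend on $y$. By Lemma A.1 neither does $D_N$, and so $\tau^l_{mix}=\overline\tau^{\,l}_{mix}$.

On the event in Lemma C.2, the inequality $\log(1+\kappa)\le\kappa$ gives

$$w\ge\tfrac12k\kappa^2+c_1\kappa(\sqrt{k\ell}+\ell)\ge c_0\Lambda,\qquad c_0=\min\{1/2,c_1\}.$$

For small $\epsilon$, this event has probability at least $e^{-2\ell/3}>10e^{-\ell}=2\epsilon$. The second implication in (8) completes the proof. ∎

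### C.6 Proof of Corollary 4.6

In Theorem 4.5(ii), take $d=2$, $d_y=1$, $s_1=s_2=\sigma=1$, $y=0$ and $\kappa=1/(400\sqrt\ell)$.

Then $\pi=\mathcal N(0,\operatorname{diag}(1/2,1))$, so $m=1$. We have $\pi_a=\pi$ and $\pi_l\le(1+\kappa)\pi$, so both proposals are warm with $\beta=2$. All three modes are at the origin, and the smallest singular value of $\widetilde F^{-1}F$ is $1$. For small $\epsilon$, both radii prescribed by Chen and Biros (2026a) are therefore equal to

$$\sqrt2\,a_2\big(\epsilon/(272\beta)\big)=2\sqrt2+2\sqrt{\log(544/\epsilon)}\le3\sqrt\ell.$$

The Approx-IMH log-weight is zero. On this ball, the Latent-IMH log-weight has Lipschitz constant at most

$$(2\kappa+\kappa^2)\cdot3\sqrt\ell\le\frac{27}{1600}<\frac{\log2}{32}.$$

All hypotheses hold, so (2) would give $\tau^l_{mix}(\epsilon)\le2048\,\ell$. On the other hand, $\Lambda\ge\kappa\ell=\sqrt\ell/400$, and Theorem 4.5(ii) gives

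$$\tau^l_{mix}(\epsilon)\ge\tfrac12\exp\big(c_0\sqrt\ell/400\big)-1.$$

This exceeds $2048\,\ell$ for all sufficiently small $\epsilon$. ∎
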